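\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{Scaling a family of loss functions without scale bounds: optimal rates and a third-moment threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent on a family of convex problems whose losses have unknown and widely differing scales. Armstrong, Buescu, Dalby and Hobbs proved convergence when the scale is learned online, assuming fourth moments and with a bound that deteriorates with the ratio of the largest scale to the smallest. Our main contribution is an algorithm whose guarantee does not involve this ratio. If the standardised gradient noise has a finite moment of any order $p>3$, it matches the usual bound for a known scale, including the leading constant. We determine the optimal rate for $2\le p\le4$. The known-scale rate is attainable exactly when $p\ge3$, whereas algorithms that choose their samples in advance require $p=4$.
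\end{abstract}

\section*{Introduction}

The best pension strategy depends on the preferences of the investor, so a designer of pension products needs solutions for many utility functions at once. Armstrong, Buescu, Dalby and Hobbs \cite{ABDH} obtain these from a single neural network which takes the preference parameters as inputs. The gradients of their loss vary in size by many orders of magnitude with these parameters. They therefore divide the loss by a parameter-dependent scale, which auxiliary networks learn during training.

Their analysis treats stochastic gradient descent (SGD) on a smooth convex problem. They show that SGD converges under any scale confined to an interval $[\lambda_{\min},\lambda_{\max}]$, and that the scale can be learned when the gradients have fourth moments. They also show that, if the gradient standard deviation were known and used as the scale, the scaled error after $K$ samples would be at most $2\sqrt2\,D/\sqrt K$, where $D$ bounds the initial distance to the minimiser. Their guarantee for a learned scale is weaker than this by a factor at least $\lambda_{\max}/\lambda_{\min}$. That ratio is large precisely when scaling is needed.

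Our main contribution is to remove this loss. We give an algorithm whose iterates are unchanged when the loss is multiplied by any positive function of the parameters. It needs no bounds on the scale, no regularity of the scale in the parameters, and no symmetry of the noise. Given a standardised moment of order $p>3$, its scaled error is at most $(1+o(1))D/\sqrt K$. The new ingredient is a sequential test which allows a long normalised step only after a correspondingly large number of scenarios has been simulated at the same parameter value.

Our second contribution is a set of matching lower bounds. For $2\le p\le 4$, the optimal rate with an unknown scale is $K^{-\min(1,p-2)/2}$. For \emph{passive} algorithms, which draw their parameters and scenarios without looking at the losses, it is $K^{-(p-2)/p}$. The algorithm of \cite{ABDH} is passive, so no better scale estimator could remove its need for four moments.

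Learned loss weights are common in machine learning, for a finite list of tasks \cite{GradNorm}, for a drifting target \cite{PopArt}, and for a continuum of tasks \cite{Karras}. Ge, Yin, Liang and Zhang \cite{Ge} prove a benefit from normalising each task by its standard deviation in a policy gradient model, where both the task gradients and the variances are known exactly. The difficulty of estimating such weights is classical. Carroll and Cline \cite{CC} showed that least squares with weights estimated from a few replicates is in general inconsistent for asymmetric errors. We are not aware of an earlier minimax rate for the problem considered here.

Several of our tools are borrowed. Using a pilot sample to deal with an unknown variance goes back to Stein \cite{Stein}. Clipping vectors by their norm is used for mean estimation in \cite{CG}, and clipping at a level set by earlier gradients is used in \cite{Cutkosky}. The norm test of \cite{Byrd} also adapts the batch size, but it takes more samples when the gradient is small relative to the noise, while our test takes more when it is large. Our lower bounds hide a large gradient in a rare event, a device due to Bahadur and Savage \cite{BS} and used by Carmon and Hinder \cite{CH} to study unknown problem parameters for a single objective.

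As in \cite{ABDH}, the theorems concern an abstract convex problem rather than the training of a neural network. Section 1 states this problem and recalls the existing guarantee. Section 2 describes the algorithm and its convergence, and Section 3 gives the lower bounds. The proofs are in the appendices.

\section{The Family of Problems and the Existing Guarantee}

\subsection{The Parametrised Minimisation Problem}

Let $a$ denote the vector of preference parameters, with law $\P^A$, and let $\xi$ be an independent market scenario, with law $\P^M$. The loss $L(x;a,\xi)$ is jointly measurable and depends on a control $x\in\R^d$ shared by the whole family. Gradients are taken in $x$. We assume that
\[
F_a(x):=\E_\xi\, L(x;a,\xi)
\]
is finite. An initial point $x^0$ and a radius $D>0$ are given.

\begin{definition}[Problem Class]\label{def:class}
Let $2\le p\le4$, $\kappa\ge1$ and $\ell\ge1$. A problem belongs to $\cP(p,\kappa,\ell)$ if the following hold.
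\begin{enumerate}[label=(A\arabic*)]
\item There is a point $x^*$ with $\|x^*-x^0\|\le D$ which minimises every $F_a$. The scale
\[
\sigma(a):=\big(\E_\xi\|\nabla L(x^*;a,\xi)\|^2\big)^{1/2}
\]
is positive and finite for every $a$.
\item Each $L(\cdot\,;a,\xi)$ is convex and has a gradient which is Lipschitz with constant $\ell\sigma(a)/D$.
\item $\E_{a,\xi}\,\|\nabla L(x^*;a,\xi)/\sigma(a)\|^p\le\kappa$.
\end{enumerate}
The \emph{scaled excess loss} of a control $x$ is
\[
\cR(x):=\E_a\left[\frac{F_a(x)-F_a(x^*)}{\sigma(a)}\right].
\]
\end{definition}

Multiplying $L$ by a positive function of $a$ changes neither $\cR$ nor membership of the class. Condition (A3) is an average over $a$, so some parameter values may have arbitrarily heavy tails. Moments of order above four imply the case $p=4$.

The function $\cR$ is the excess of the optimally scaled objective of \cite[Section 2.3]{ABDH}. The common minimiser in (A1) is also used there, in the proof of Theorem 2.3. Like that theorem, our results concern an average over $a$.

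\subsection{Convergence with a Bounded Scale}

Write $F=\E_aF_a$ and $\sigma_L^*=\E_a\sigma(a)^2$. Suppose the losses are convex with $\ell_{\max}$-Lipschitz gradients and the scales used by SGD lie in $[\lambda_{\min},\lambda_{\max}]$. Theorem 2.3 of \cite{ABDH} states that, for a step size $\gamma\le\lambda_{\min}/(4\ell_{\max})$, the average of the first $K$ iterates satisfies
\begin{equation}\label{eq:old}
\E\big[F(\bar x^K)-F(x^*)\big]\le\lambda_{\max}\left(\frac{D^2}{\gamma K}+\frac{2\gamma\sigma_L^*}{\lambda_{\min}^2}\right).
\end{equation}
For every $\gamma$, the right-hand side is at least
\begin{equation}\label{eq:oldbest}
2\sqrt2\,\frac{\lambda_{\max}}{\lambda_{\min}}\,D\sqrt{\frac{\sigma_L^*}{K}}.
\end{equation}
To learn the scale $\sigma$, \cite{ABDH} assumes in addition that $\lambda_{\min}\le\sigma(a)\le\lambda_{\max}$ and that $M_4:=\E\|\nabla L(x^*;a,\xi)\|^4$ is finite. Such a problem belongs to $\cP(4,\kappa,\ell)$ with
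\begin{equation}\label{eq:embed}
\kappa=M_4/\lambda_{\min}^4,\qquad \ell=\max(1,D\ell_{\max}/\lambda_{\min}).
\end{equation}

Our benchmark is projected SGD applied to $L/\sigma(a)$ with $\sigma$ known. The standard analysis \cite{GG}, which we repeat at the end of Appendix \ref{app:prop}, gives
\begin{equation}\label{eq:oracle}
\E\,\cR(\bar x^K)\le(1+o(1))\,\frac{D}{\sqrt K}
\end{equation}
and needs only $p=2$.

\section{Scaling the Loss Function by Sequential Sampling}

\subsection{Motivation for the Sampling Rule}

This subsection is informal. Throughout the paper we write
\[
r:=(p-2)/2.
\]
Suppose the variance at some parameter value comes from an event of probability $1/n$. Its standardised $p$-th moment is then of order $n^r$, so (A3) allows such values to have total probability of order $n^{-r}$. A batch much smaller than $n$ will probably miss the event, and the normalised gradient may then point the wrong way.

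With a fixed batch size $m$, this produces a bias of order $m^{-r}$. Only $K/m$ parameter values are visited, which causes a further error of order $m/K$. Both are $O(K^{-1/2})$ only when $p\ge4$.

We instead permit a normalised gradient of length about $\sqrt{n/K}$ only after $n$ samples. The resulting bias is of order $n^{1/2-r}/\sqrt K$, which does not grow with $n$ when $p\ge3$. Large batches are seldom required. Smoothness and convexity bound the mean squared length of the normalised gradient by the quantity that SGD is driving to zero.

\subsection{The Algorithm}

\begin{algo}[Sequentially Scaled SGD]\label{algo}
Choose integers $T,m,b\ge1$ and $J\ge0$, a weight $W\ge4$ and a step size $\gamma\in(0,1]$. Put $\tau=2^{-J}$ and require $m\tau^2\ge1$. For $0\le j\le J$ define
\[
n_j=4^jm,\qquad \tau_j=2^j\tau,\qquad W_0=1,\qquad W_j=W\ \ (j\ge1).
\]
At iteration $t=0,\dots,T-1$, draw $a_t$ from $\P^A$. A \emph{sample} is the vector $\nabla L(x^t;a_t,\xi)$ for a fresh scenario $\xi$. Start with an empty pilot sample.
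\begin{enumerate}
\item For $j=0,1,\dots,J$:
\begin{enumerate}
\item Extend the pilot to $n_j$ samples $g_1,\dots,g_{n_j}$ and set
\[
\lambda_j^2=\frac1{n_j}\sum_{i=1}^{n_j}\|g_i\|^2,\qquad
\psi_j(g)=\frac{g}{\max(\lambda_j,\ \|g\|/\sqrt{n_j})},\qquad \psi_j(0)=0.
\]
\item If $j=J$, set $S=J$. Otherwise let $\bar Y_j$ be the average of $\psi_j$ over $n_j$ fresh samples. If $\|\bar Y_j\|\le\tau_j$, set $S=j$ and go to step 2.
\end{enumerate}
\item Let $G^t$ be $W_S$ times the average of $\psi_S$ over $bn_S$ fresh samples.
\item Let $x^{t+1}$ be the projection of $x^t-\gamma DG^t$ onto the closed ball of radius $D$ about $x^0$.
\end{enumerate}
Return $\bar x=T^{-1}\sum_{t=0}^{T-1}x^t$.
\end{algo}

Multiplying all samples of one iteration by a positive constant leaves $S$ and $G^t$ unchanged. The weight $W$ compensates for parameter values at which the gradient at $x^t$ is much larger than $\sigma(a)$. We write $N$ for the total number of gradient evaluations.

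\subsection{Proving the Convergence of the Algorithm}

The following is our main result.

\begin{theorem}[Convergence Without Scale Bounds]\label{thm:main}
The following hold uniformly over $\cP(p,\kappa,\ell)$ and over the dimension $d$.
\begin{enumerate}[label=(\roman*)]
\item Let $3<p\le4$. With a tuning that depends only on $K$, Algorithm \ref{algo} satisfies
\[
\E N\le(1+o(1))K,\qquad \E\,\cR(\bar x)\le(1+o(1))\frac{D}{\sqrt K}\qquad(K\to\infty).
\]
\item Let $2<p\le3$. For every $K\ge1$, it can be tuned so that $\E N\le K$ and
\[
\E\,\cR(\bar x)\le C_{p,\ell}\,D\min\big(1,\ \kappa K^{-(p-2)/2}\big).
\]
\item Let $2<p\le4$. For every $K\ge1$, it can be tuned with $J=0$ so that $N\le K$ and
\[
\E\,\cR(\bar x)\le C_{p,\ell}\,D\min\big(1,\ \kappa^{2/p}K^{-(p-2)/p}\big).
\]
\end{enumerate}
The constant $C_{p,\ell}$ depends only on $p$ and $\ell$. In (ii) and (iii) the tuning may depend on $p,\kappa,\ell$, and we allow the trivial choice of returning $x^0$.
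\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (i) recovers the benchmark \eqref{eq:oracle} without knowledge of $\sigma$, $p$, $\kappa$ or $\ell$. All three parts follow from one finite-sample bound. To state it, define
\begin{equation}\label{eq:notation}
\chi=\frac1{m\tau^2},\qquad
\eta=m^{-r}\tau^{\min(1,2r)},\qquad
\omega=\min\left\{\frac{1-8W^{-2}}{1+9\ell\sqrt\tau},\ \frac{W}{12\ell}\right\}.
\end{equation}

\begin{proposition}[Finite-Sample Bound]\label{prop}
Let $2<p\le4$. There are an absolute constant $C_0\ge1$ and a constant $C_1=C_1(p,\ell)$ with the following property. Suppose that $\Lambda:=2\omega-C_0\gamma\ell W^2$ is positive, and put
\[
\varepsilon_*=\frac1\Lambda\left(\frac1{\gamma T}+\frac{\gamma(1+C_0W^2\chi)}{bm}+C_1W^2\kappa\eta\right).
\]
Then for every problem in $\cP(p,\kappa,\ell)$,
\[
\E\,\cR(\bar x)\le D\varepsilon_*,\qquad
\E N\le(b+3)\,mT\left(1+C_0\chi+C_1\frac{\varepsilon_*+\kappa\eta}{\tau^2}\right).
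\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:prop}.
\end{proof}

We can now compare directly with \eqref{eq:old}.

\begin{corollary}
Under the hypotheses of \cite{ABDH} listed in Section 1.2, the tuning of Theorem \ref{thm:main}(i) gives $\E\,\cR(\bar x)\le(1+o(1))D/\sqrt K$ and
\[
\E\big[F(\bar x)-F(x^*)\big]\le(1+o(1))\frac{\lambda_{\max}D}{\sqrt K}.
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:embed} and the inequality $F(x)-F(x^*)\le\lambda_{\max}\cR(x)$.
\end{proof}

The second bound is asymptotically smaller than \eqref{eq:oldbest} by the factor $2\sqrt{2\sigma_L^*}/\lambda_{\min}$, which is at least $2\sqrt2$ and can be arbitrarily large. For $\cR$ itself, the bound that follows from \eqref{eq:old} is at best \eqref{eq:oldbest} divided by $\lambda_{\min}$. Ours is smaller than this by a further factor $\lambda_{\max}/\lambda_{\min}$.

\section{Optimality of the Rates}

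For the lower bounds we give algorithms more information than Algorithm \ref{algo} uses. They may be randomised, and they may know $\P^A$ and the constants of the class.

A \emph{general algorithm with budget $K$} draws independent scenarios $\xi_1,\xi_2,\dots$, and each draw reveals the functions $L(\cdot\,;a,\xi_i)$ for all $a$. It decides when to stop, and on every problem in the class its expected number of draws is at most $K$.

A \emph{passive algorithm with budget $K$} sees the functions $L(\cdot\,;a_i,\xi_i)$ for at most $K$ pairs $(a_i,\xi_i)$. These pairs are generated without reference to the loss. Each has law $\P^A\otimes\P^M$, and they may be dependent. This covers both training methods of \cite{ABDH}, with any auxiliary networks, and Algorithm \ref{algo} with $J=0$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for $2\le p\le4$, $\kappa\ge2$, $\ell\ge1$ and every integer $K\ge1$, already when $d=1$.
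\begin{enumerate}[label=(\roman*)]
\item For every general algorithm with budget $K$ and output $\hat x$, some problem in $\cP(p,\kappa,\ell)$ has
\[
\E\,\cR(\hat x)\ge cD\left(K^{-1/2}+\ell\min\big(1,\ \kappa K^{-(p-2)/2}\big)\right).
\]
The bound $cDK^{-1/2}$ holds even if $\sigma$ is known.
\item For every passive algorithm with budget $K$ and output $\hat x$, some problem in $\cP(p,\kappa,\ell)$ has
\[
\E\,\cR(\hat x)\ge cD\ell\min\big(1,\ \kappa^{2/p}K^{-(p-2)/p}\big).
\]
\end{enumerate}
At most three parameter values are needed in each case.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Table \ref{tab} collects the resulting rates. Parts (ii) and (iii) of Theorem \ref{thm:main} are optimal in $\kappa$ as well as in $K$, up to constants depending on $p$ and $\ell$.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}
\toprule
Moment & Known scale & Unknown scale & Unknown scale, passive\\
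\midrule
$p=2$ & $K^{-1/2}$ & $1$ & $1$\\
$2<p<3$ & $K^{-1/2}$ & $K^{-(p-2)/2}$ & $K^{-(p-2)/p}$\\
$3\le p<4$ & $K^{-1/2}$ & $K^{-1/2}$ & $K^{-(p-2)/p}$\\
$p=4$ & $K^{-1/2}$ & $K^{-1/2}$ & $K^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax order of $\E\,\cR/D$ for fixed $\kappa\ge2$ and $\ell$.}
\label{tab}
\end{table}

The condition $p>3$ in Theorem \ref{thm:main}(i) cannot be relaxed, since at $p=3$ every algorithm pays a factor of order at least $\ell\kappa$ for large $K$. At $p=4$, the case treated in \cite{ABDH}, every passive algorithm pays a factor of order at least $\ell\sqrt\kappa$ in the worst case. Algorithm \ref{algo} pays $1+o(1)$.

\section{Conclusions}

The ratio of scales in the convergence theorem of \cite{ABDH} can be removed. With more than three standardised moments, an unknown scale leaves the leading term of the usual SGD bound unchanged. With fewer than three, it makes the rate strictly worse for every algorithm. Between three and four moments, the known-scale rate is attainable only if the sampling responds to the observed losses.

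Some limitations remain. The budget in parts (i) and (ii) of Theorem \ref{thm:main} holds in expectation. The $o(1)$ terms in part (i) decay only logarithmically under our tuning, and we have not optimised the dependence on $\ell$ in the other parts. Like the gradient-based method of \cite{ABDH}, our algorithm uses per-sample gradients, and we have not tested it numerically on the pension problem.

\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Both may change from line to line. Note that $0<r\le1$ and $\chi\le1$. We write $\E[X;B]$ for $\E[X\mathbf 1_B]$.

In the first two subsections the samples are independent copies of an arbitrary random vector $g$ satisfying
\begin{equation}\label{eq:g}
\E\|g\|^2=1,\qquad \E\|g\|^p\le k,\qquad \mu:=\E g,\qquad \beta:=\|\mu\|\le1.
\end{equation}

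\subsection{A Single Pilot Sample}

Let $\lambda$ and $\psi$ be formed from a pilot of size $n$, as in step 1(a) of the algorithm. For $g$ independent of the pilot, define
\[
\nu=\E[\psi(g)\mid\text{pilot}],\qquad v=\E[\|\psi(g)\|^2\mid\text{pilot}],\qquad B=\{\lambda<1/2\}.
\]
Thus $B$ is the event that the pilot badly underestimates the scale.

\begin{lemma}\label{lem:pilot}
Let $H=(2k)^{1/r}$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\|\mu-\lambda\nu\|\le\sqrt{v/n}$;
\item on $B^c$ we have $v\le4$ and $\|\nu-\mu/\lambda\|\le\min(2,\,16kn^{-r-1/2})$;
\item $\E[1+v;B]\le6\exp(-n/(64H))$;
\item $\E v\le\min(2,\,1+Ckn^{-r})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\|g-\lambda\psi(g)\|\le\|g\|\,\mathbf 1\{\|g\|>\lambda\sqrt n\}.
\]
On the event in the indicator, $\|\psi(g)\|^2=n$, so its probability given the pilot is at most $v/n$. Cauchy--Schwarz gives (a).

On $B^c$ we have $\|\psi(g)\|\le2\|g\|$, so $v\le4$. Also
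\[
\|\nu-\mu/\lambda\|\le2\,\E\big[\|g\|;\|g\|>\sqrt n/2\big]\le\min\big(2,\ 2^pkn^{-(p-1)/2}\big).
\]
This proves (b).

Let $X_1,\dots,X_n$ be the squared norms of the pilot samples and let $X_{n+1}=\|g\|^2$. Put $V=X_1+\dots+X_n$ and $y=X_{n+1}/(V+X_{n+1})$, with $0/0=0$. Considering $y\le1/2$ and $y>1/2$ separately gives
\begin{equation}\label{eq:y}
\|\psi(g)\|^2=n\min(X_{n+1}/V,\,1)\le n\min(2y,\ y+2y^2).
\end{equation}
If an event $A$ is symmetric in $X_1,\dots,X_{n+1}$, exchangeability gives $\E[y;A]\le\P(A)/(n+1)$. In particular $\E v\le2$.

Let $B'$ be the event that the sum of $X_1,\dots,X_{n+1}$, with one largest term removed, is less than $n/4$. It is symmetric and contains $B$. Hence $\E[1+v;B]\le3\P(B')$.

The variables $\tilde X_i=\min(X_i,H)$ have mean at least $1-kH^{-r}=1/2$. If $n\ge8H$, then on $B'$
\[
\sum_{i=1}^n\tilde X_i<\frac n4+H\le\frac34\cdot\frac n2.
\]
The multiplicative Chernoff bound for variables in $[0,H]$ then gives $\P(B')\le\exp(-n/(64H))$. If $n<8H$, twice this expression exceeds $1$. This proves (c).

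Finally, on $B^c$ we have $y\le4X_{n+1}/n$, and $y^2\le y^{1+r}$ always. By \eqref{eq:y},
\[
\E[v;B^c]\le n\E y+2n(4/n)^{1+r}k\le1+32kn^{-r}.
\]
By (c) and the inequality $e^{-z}\le z^{-r}$, we have $\E[v;B]\le Ckn^{-r}$. This completes (d).
\end{proof}

\subsection{A Single Iteration}

\begin{lemma}\label{lem:step}
Under \eqref{eq:g}, the vector $G$ produced by steps 1 and 2 has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\E G=w\mu+e$, where $\|e\|\le C_pWk\eta$ and $w\ge1-8W^{-2}$. If $\beta\ge11\tau$, then also $w\ge W/4$.
\item $\displaystyle \E\|G\|^2\le\frac{1+CW^2\chi}{bm}+W^2(C\beta^2+C_pk\eta)$.
\item The expected number of samples is at most
\[
(b+3)m\big(1+C\chi+(C\beta^2+C_pk\eta)/\tau^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may suppose that the whole pilot of size $n_J$ and all the test batches are drawn in advance. Let $\cH$ be the $\sigma$-algebra generated by the pilot. Let $\nu_j,v_j,B_j$ be the objects of Lemma \ref{lem:pilot} at stage $j$, and set
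\[
\tilde\lambda_j=\max(\lambda_j,1/2),\qquad e_j=\nu_j-\mu/\tilde\lambda_j,\qquad f_j=\E[1+v_j;B_j].
\]
Put $U_j=\|\bar Y_j-\nu_j\|$ for $j<J$, and $U_J=0$. Then $\E[U_j^2\mid\cH]\le v_j/n_j$. We will also use $n_j^{-1/2}\le\tau\le\tau_j\le1$.

Given the pilot and the test batches, $G$ has mean $W_S\nu_S$ and second moment at most $W_S^2(\|\nu_S\|^2+v_S/(bn_S))$. In particular,
\[
\E G=w\mu+e,\qquad w:=\E[W_S/\tilde\lambda_S],\qquad e:=\E[W_Se_S].
\]

\emph{Step 1: failures of the pilot.} We claim that
\begin{equation}\label{eq:fail}
\sum_{j=0}^J\tau_jf_j\le C_pk\eta.
\end{equation}
Put $z_j=n_j/(64H)$. The sequence $\tau_jn_j^{-r}=\tau m^{-r}2^{j(1-2r)}$ is largest at $j=0$ if $r\ge1/2$, and at $j=J$ otherwise. In both cases its maximum is $\eta$. Therefore $\tau_jz_j^{-r}\le128k\eta$, and Lemma \ref{lem:pilot}(c) gives
\[
\sum_j\tau_jf_j\le768\,k\eta\sum_jz_j^re^{-z_j}.
\]
The $z_j$ are geometric with ratio $4$. The terms with $z_j\le1$ sum to at most $(1-4^{-r})^{-1}$, and the remaining terms to at most $C$. This proves \eqref{eq:fail}.

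\emph{Step 2: the bias.} We claim that
\begin{equation}\label{eq:bias}
\E\big[\|e_S\|+\|e_S\|^2\big]\le C_pk\eta.
\end{equation}
On $B_j^c$, Lemma \ref{lem:pilot}(b) and $n_j^{-r-1/2}\le m^{-r}\tau\le\eta$ give $\|e_j\|+\|e_j\|^2\le48k\eta$. These cases therefore contribute at most $48k\eta$ in total.

On $B_j$, Lemma \ref{lem:pilot}(a) gives
\[
\|e_j\|\le\|\nu_j\|+2\beta\le2\|\nu_j\|+2\sqrt{v_j/n_j}.
\]
If $S=j<J$, the test was passed, so $\|\nu_j\|\le\tau_j+U_j$. If $S=j=J$, then $\|\nu_j\|\le\sqrt{v_j}=\tau_j\sqrt{v_j}$. Hence on $B_j\cap\{S=j\}$,
\[
\|e_j\|\le4\tau_jR_j,\qquad R_j:=1+U_j/\tau_j+\sqrt{v_j}.
\]
Now $R_j\ge1$, $\E[R_j^2\mid\cH]\le6(1+v_j)$ and $B_j\in\cH$. It follows that
\[
\E\big[\|e_j\|+\|e_j\|^2;\,B_j\cap\{S=j\}\big]\le20\tau_j\E[R_j^2;B_j]\le120\tau_jf_j.
\]
Summing over $j$ and using \eqref{eq:fail} proves \eqref{eq:bias}, and with it the bound on $\|e\|$.

\emph{Step 3: the cost.} Let $Q=\E[\tau_S^2;S\ge1]$. The event $S=j+1$ requires the test at stage $j$ to fail, so
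\[
Q\le4\sum_{j<J}\tau_j^2\,\P(\|\bar Y_j\|>\tau_j).
\]
The terms with $\tau_j<4\beta$ contribute at most $C\beta^2$. Suppose $\tau_j\ge4\beta$. On $B_j^c$, Lemma \ref{lem:pilot}(a) gives
\[
\|\bar Y_j\|\le2\beta+\rho_j,\qquad \rho_j:=U_j+2\sqrt{v_j/n_j}.
\]
Since $\E v_j\le2$, Minkowski's inequality gives $\E\rho_j^2\le18/n_j$. Markov's inequality then gives
\[
\P(\|\bar Y_j\|>\tau_j)\le f_j+\P(\rho_j>\tau_j/2)\le f_j+\frac{72}{n_j\tau_j^2}.
\]
Using \eqref{eq:fail}, we obtain
\begin{equation}\label{eq:Q}
Q\le C\beta^2+C/m+C_pk\eta.
\end{equation}
An iteration uses $n_S$ pilot samples, at most $4n_S/3$ test samples and $bn_S$ output samples. Since $n_S=m\tau_S^2/\tau^2$, we have $\E n_S\le m(1+Q/\tau^2)$. This proves (iii).

\emph{Step 4: the second moment.} Since $\|\nu_S\|\le2\beta+\|e_S\|$, the bound \eqref{eq:bias} gives
\[
\E[W_S^2\|\nu_S\|^2]\le W^2(8\beta^2+C_pk\eta).
\]
As $v_j\le4$ on $B_j^c$, we also have
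\[
\E\left[\frac{W_S^2v_S}{n_S}\right]\le\frac{\E v_0}{m}+\frac{W^2}{m}\Big(4\P(S\ge1)+\sum_{j\ge1}f_j\Big).
\]
We bound the three terms using $1/m\le\tau^2$. Lemma \ref{lem:pilot}(d) gives $\E v_0/m\le1/m+Ck\eta$. Next, $\P(S\ge1)\le Q/\tau^2$, so \eqref{eq:Q} gives
\[
\P(S\ge1)/m\le\chi Q\le C\chi/m+C\beta^2+C_pk\eta.
\]
Finally, $\sum_jf_j/m\le\sum_j\tau_jf_j\le C_pk\eta$. Dividing by $b\ge1$ and adding the bound on $\E[W_S^2\|\nu_S\|^2]$ proves (ii).

\emph{Step 5: the weight.} The $\lambda_j^2$ are running averages of one i.i.d.\ non-negative sequence with mean $1$, so they form a reverse martingale. By Doob's inequality,
\[
\P\big(\max_j\lambda_j>z\big)\le z^{-2}\qquad(z>0).
\]
On $\{\max_j\lambda_j\le W/2\}$ we have $W_S/\tilde\lambda_S\ge1/\tilde\lambda_0$. This is an equality if $S=0$, and otherwise $W/\tilde\lambda_S\ge2\ge1/\tilde\lambda_0$.

For all $z\ge0$ we have $1/\max(\sqrt z,1/2)\ge(3-z)/2$. This follows from convexity of $z^{-1/2}$ when $z\ge1/4$, and is immediate otherwise. Hence $\E[1/\tilde\lambda_0]\ge1$. As $1/\tilde\lambda_0\le2$, we conclude that $w\ge1-8W^{-2}$.

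Now let $\beta\ge11\tau$. Then $\tau<1$, so $J\ge1$. On $\{S=0,\ \lambda_0\le2\}$, Lemma \ref{lem:pilot}(a) gives
\[
11\tau\le\beta\le2\tau+2U_0+\sqrt{v_0/m}.
\]
Since $\E(2U_0+\sqrt{v_0/m})^2\le18/m\le18\tau^2$, this event has probability at most $18/81<1/4$. Also $\P(\max_j\lambda_j>2)\le1/4$. With probability at least $1/2$ we therefore have $S\ge1$ and $\tilde\lambda_S\le2$. Thus $w\ge W/4$.
\end{proof}

\subsection{The Descent Inequality}

Replacing $L(x;a,\xi)$ by $L(x^0+Dx;a,\xi)$ preserves $p,\kappa,\ell$ and the algorithm, and divides $\cR$ by $D$. We may therefore take $D=1$.

Fix $a$ and a point $x$ in the ball, and put $h=x-x^*$, so that $\|h\|\le2$. Write
\[
\hat g=\frac{\nabla L(x;a,\xi)}{\sigma(a)}=Z+\Delta,\qquad Z=\frac{\nabla L(x^*;a,\xi)}{\sigma(a)}.
\]
Then $\E_\xi Z=0$, $\E_\xi\|Z\|^2=1$ and $\|\Delta\|\le2\ell$. Define
\[
s^2=\E_\xi\|\hat g\|^2,\qquad \Gamma=\Gamma(a,x)=\langle\E_\xi\hat g,h\rangle,\qquad \kappa(a)=\E_\xi\|Z\|^p\ge1.
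\]
By convexity,
\begin{equation}\label{eq:Gamma}
0\le\frac{F_a(x)-F_a(x^*)}{\sigma(a)}\le\Gamma\le4\ell.
\end{equation}
Gradients of convex $\ell$-smooth functions are co-coercive \cite{GG}, which here means $\|\Delta\|^2\le\ell\langle\Delta,h\rangle$. Taking expectations gives
\begin{equation}\label{eq:s}
\|\E_\xi\hat g\|^2\le\E_\xi\|\Delta\|^2\le\ell\Gamma,\qquad |s-1|\le\sqrt{\ell\Gamma}.
\end{equation}

We have $s\le1+2\ell\le3\ell$ and $\Gamma\le2s$. If $s\le1$, then \eqref{eq:s} gives
\[
1\le s+\sqrt{2\ell s}\le(1+\sqrt2)\sqrt{\ell s}.
\]
So in all cases $1/(6\ell)\le s\le3\ell$.

By scale invariance we may apply Lemma \ref{lem:step} to $g=\hat g/s$. Minkowski's inequality allows us to take
\[
k=(18\ell^2)^p\kappa(a),\qquad\text{so that}\qquad \E_ak\le(18\ell^2)^p\kappa.
\]
With $\beta=\|\E_\xi\hat g\|/s$, we need two further estimates. The first is
\begin{equation}\label{eq:beta}
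\beta^2\le4\ell\Gamma.
\end{equation}
If $s\ge1/2$, this follows from the first part of \eqref{eq:s}. If $s<1/2$, the second part gives $4\ell\Gamma\ge1\ge\beta^2$.

The second is $w/s\ge\omega$. If $\beta\ge11\tau$, then $w/s\ge W/(12\ell)$. If $\beta<11\tau$, then $\ell\Gamma\le2\ell\beta s\le66\ell^2\tau$, so $s\le1+9\ell\sqrt\tau$, and we use $w\ge1-8W^{-2}$.

Now put $\Gamma_t=\E_a\Gamma(a,x^t)$, and let $\E_t$ denote expectation given the past at the start of iteration $t$. Averaging Lemma \ref{lem:step} over $a_t$ gives, with constants $C_{p,\ell}$ depending only on $p$ and $\ell$,
\begin{align*}
\E_t\langle G^t,x^t-x^*\rangle&\ge\omega\Gamma_t-C_{p,\ell}W\kappa\eta,\\
\E_t\|G^t\|^2&\le\frac{1+CW^2\chi}{bm}+CW^2\ell\,\Gamma_t+C_{p,\ell}W^2\kappa\eta.
\end{align*}
The projection does not increase the distance to $x^*$, so
\[
\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\gamma\langle G^t,x^t-x^*\rangle+\gamma^2\|G^t\|^2.
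\]
Take expectations, sum over $t$ and divide by $\gamma T$. Writing $\bar\Gamma=T^{-1}\sum_t\E\Gamma_t$ and using $\gamma\le1$, we find
\[
(2\omega-C_0\gamma\ell W^2)\,\bar\Gamma\le\frac1{\gamma T}+\frac{\gamma(1+C_0W^2\chi)}{bm}+C_1W^2\kappa\eta
\]
for sufficiently large $C_0$ and $C_1$. Thus $\bar\Gamma\le\varepsilon_*$. By \eqref{eq:Gamma} and convexity of $\cR$, we have $\E\,\cR(\bar x)\le\bar\Gamma$. The bound on $\E N$ follows by summing Lemma \ref{lem:step}(iii) over $t$ and using \eqref{eq:beta}. \qed

\medskip
For the benchmark \eqref{eq:oracle}, take $G^t=\hat g$, $T=K$ and $\gamma=K^{-1/2}$. By \eqref{eq:s},
\[
s^2\le1+K^{-1/4}+(1+K^{1/4})\ell\Gamma.
\]
The same summation gives $(2-o(1))\bar\Gamma\le(2+K^{-1/4})K^{-1/2}$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For (i), put $u=\lceil\log K\rceil$ and choose
\[
W=b=u,\qquad \gamma=u^{-3},\qquad T=\lceil u^3\sqrt K\rceil,\qquad m=\lceil u^{-4}\sqrt K\rceil.
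\]
Let $\tau$ be the smallest integer power of two with $m\tau^2\ge u^3$. These choices are admissible for large $K$. They give $\chi\le u^{-3}$ and $\tau^2\asymp u^7K^{-1/2}$. Hence $\omega\to1$, $\Lambda\to2$ and $W^2\chi\to0$. Moreover,
\[
\frac1{\gamma T}\le K^{-1/2},\qquad \frac{\gamma}{bm}\le K^{-1/2},\qquad
W^2\eta=O\big(u^{10}K^{-r/2-1/4}\big)=o(K^{-1/2}),
\]
where the last step uses $r>1/2$. Therefore $\varepsilon_*\le(1+o(1))K^{-1/2}$ and $(\varepsilon_*+\kappa\eta)/\tau^2\to0$. Since $(b+3)mT=(1+o(1))K$, Proposition \ref{prop} proves (i).

For (ii) and (iii), take $W=4$, $b=1$ and $\gamma=1/(320C_0\ell^2)$. Then $\Lambda\ge\omega\ge1/(20\ell)$. Proposition \ref{prop} gives
\begin{equation}\label{eq:simple}
\varepsilon_*\le C_{p,\ell}\Big(\frac1T+\frac1m+\kappa\eta\Big),\qquad
\E N\le C_{p,\ell}\,mT\Big(1+\frac{\varepsilon_*+\kappa\eta}{\tau^2}\Big).
\end{equation}
For real $K>0$, let $\varepsilon=\kappa K^{-r}$ in case (ii), and $\varepsilon=(\kappa K^{-r})^{1/(1+r)}$ in case (iii). If $\varepsilon>1$, return $x^0$, which satisfies $\cR(x^0)\le\ell D/2$ by (A2). Otherwise take
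\[
T=\lceil1/\varepsilon\rceil,\qquad m=\lceil K\varepsilon\rceil.
\]
In both cases $K\varepsilon\ge1$, so $mT\le4K$.

In case (ii), let $\tau$ be the smallest integer power of two with $\tau^2\ge\varepsilon$. Then $\tau\le1$ and $\tau^2<4\varepsilon$. Since $r\le1/2$, we have $K\varepsilon^2\ge1$, so $1/m\le\varepsilon\le\tau^2$. Also
\[
\kappa\eta\le\kappa(K\varepsilon)^{-r}(4\varepsilon)^r\le2\varepsilon.
\]
By \eqref{eq:simple}, $\varepsilon_*\le C_{p,\ell}\,\varepsilon$ and $\E N\le C_{p,\ell}K$.

In case (iii), take $\tau=1$. Then
\[
1/m\le\kappa\eta=\kappa m^{-r}\le\kappa(K\varepsilon)^{-r}=\varepsilon.
\]
So $\varepsilon_*\le C_{p,\ell}\,\varepsilon$, and $N=2mT\le8K$.

Finally, apply these choices with $K$ divided by a sufficiently large constant depending on $p$ and $\ell$. This meets the stated budgets and changes $\varepsilon$ only by such a constant. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

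We may take $D=1$ and $x^0=0$. Each construction consists of two problems indexed by $\theta\in\{-1,1\}$, with minimiser $x^*=\theta$.

\subsection{Reduction to Testing}

Suppose that in problem $\theta$ we have $\cR(x)\ge\Delta_0$ whenever $\theta x\le0$. Suppose also that the algorithm uses more than $n$ observations with probability at most $1/8$, and that the two laws of the first $n$ observations are within $1/4$ in total variation.

Let $A$ be the event that the algorithm stops within $n$ observations and returns $\hat x>0$. Then
\[
\P_1(\hat x\le0)\ge\tfrac78-\P_1(A),\qquad \P_{-1}(\hat x>0)\ge\P_1(A)-\tfrac14.
\]
These probabilities sum to at least $5/8$. As $\cR\ge0$, one of the two problems has
\begin{equation}\label{eq:test}
\E\,\cR(\hat x)\ge\Delta_0/4.
\end{equation}
For a general algorithm we take $n=8K$, by Markov's inequality. For a passive algorithm we take $n=K$.

\subsection{The Term $K^{-1/2}$}

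Use one parameter value, put $\delta=1/(16\sqrt K)$, and let
\[
L(x)=\tfrac\delta2x^2-\zeta x,\qquad \zeta\in\{-1,1\},\qquad \E\zeta=\delta\theta.
\]
Then $x^*=\theta$, and $\sigma^2=1-\delta^2$ in both problems, so knowledge of $\sigma$ is of no use. Condition (A2) holds because $\delta\le\sigma$. The standardised gradient $Z$ at $x^*$ satisfies $Z^2\le(1+\delta)/(1-\delta)\le2$, so $\E|Z|^p\le2^r\le\kappa$.

The Kullback--Leibler divergence for one observation is
\[
\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2.
\]
By Pinsker's inequality, the total variation for $8K$ observations is at most $\sqrt{12K\delta^2}<1/4$. Since $\cR(x)\ge\delta(x-\theta)^2/2$, we may apply \eqref{eq:test} with $\Delta_0=\delta/2$.

\subsection{The Terms Depending on $\kappa$}

For $0<q\le1/2$, put
\[
\pi=\min\big(1/2,\ \kappa q^r/64\big).
\]
The parameter takes the values $-1,0,1$ with probabilities $\pi,1-2\pi,\pi$. A scenario consists of a fair sign $\zeta$ and an independent Bernoulli variable $I$ with mean $q$. Define
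\[
L(x;0,\xi)=\zeta x,\qquad
L(x;a,\xi)=\frac\ell2(x-a)^2+\zeta x+\ell(a-\theta)\frac Iq\,x\quad(a=\pm1).
\]
For $a=\pm1$ we have $F_a'(x)=\ell(x-\theta)$, and $F_0=0$. So $\theta$ is a common minimiser.

For $a\in\{0,\theta\}$, the gradient at $\theta$ is $\zeta$, so $\sigma(a)=1$ and $|Z|=1$. For $a=-\theta$, it is $\zeta+2\ell\theta(1-I/q)$, so
\[
\sigma(-\theta)^2=1+4\ell^2(1-q)/q.
\]
All three scales are at least $1$, which gives (A2). At $a=-\theta$ we have $|Z|\le2$ if $I=0$, and $|Z|\le2q^{-1/2}$ if $I=1$. Hence
\[
\E[|Z|^p\mid a=-\theta]\le16(1+q^{-r})\le32q^{-r},
\]
and so
\[
\E|Z|^p\le1+32\pi q^{-r}\le1+\kappa/2\le\kappa.
\]
Both problems therefore lie in $\cP(p,\kappa,\ell)$. The value $a=\theta$ alone gives $\cR(x)\ge\pi\ell(x-\theta)^2/2$, so we may take $\Delta_0=\pi\ell/2$. The two problems have identical losses unless $I=1$ and $a\ne0$.

For a general algorithm, choose $q=1/(32K)$. The probability that $I=1$ in any of the first $8K$ scenarios is at most $1/4$, and this bounds the total variation. Here $\pi\ge c\min(1,\kappa K^{-r})$, so \eqref{eq:test} gives the second term in (i). The larger of the two lower bounds is at least half their sum, which proves (i).

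For a passive algorithm, choose $q=\frac12(\kappa K)^{-1/(1+r)}$. The probability that any of the pairs has $I=1$ and $a\ne0$ is at most
\[
2K\pi q\le K\kappa q^{1+r}/32\le1/64.
\]
Here
\[
\pi\ge c\min\big(1,\ \kappa^{1/(1+r)}K^{-r/(1+r)}\big)=c\min\big(1,\ \kappa^{2/p}K^{-(p-2)/p}\big),
\]
and \eqref{eq:test} proves (ii). \qed

\end{document}
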